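\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\inprod{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ell}{\mathcal{E}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Energy minimization on concentric spheres and a Blaschke criterion for the Taylor condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By an inequality of Tan, rotational symmetrization cannot increase the energy $\E F(\inprod{X,X'})$ of a bounded random vector in $\R^n$ if $F$ is a power series whose non-constant coefficients are non-negative. For continuous $F$ and each fixed $n\geq 3$, we determine the sets of radii for which this condition is also necessary. For a compact set $\Lambda$ with maximum $R>0$, this happens exactly when $R$ is a limit point of $\Lambda$ and $\sum_{r\in\Lambda}(R-r)=\infty$. The main step is to show that two radii $0<r<s$ already force $F$ to agree on $[-rs,rs]$ with an analytic function. We also find the largest interval to which this function must continue. In the plane, these results hold for H\"older continuous $F$, and the analyticity statement fails if $F$ is only continuous.
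\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random vector in $\R^n$, let $X_{rot}$ be a rotationally invariant random vector whose norm has the same distribution as $\norm{X}$, and let primes denote independent copies. Given the radial distribution, we ask which continuous functions $F$ satisfy
\begin{align}\label{eq:main}
\E F(\inprod{X,X'}) \geq \E F(\inprod{X_{rot},X_{rot}'})
\end{align}
for every $X$. Tan \cite[Theorem 2.7]{Tan} proved \eqref{eq:main} for the monomials $F(t)=t^k$. For bounded $X$, it therefore holds under the \emph{Taylor condition}
\begin{align}\label{eq:taylor}
F(t)=a_0+\sum_{k=1}^\infty a_kt^k,\qquad a_k\geq 0 \text{ for all } k\geq 1,
\end{align}
and this is the basis of his proofs of the theorems of Bj\"orck and of Bilyk, Dai and Matzke. When $\norm{X}$ is constant, \eqref{eq:taylor} is far from necessary, because it is enough for the non-constant Gegenbauer coefficients of $F$ to be non-negative \cite{BDM}. Tan's inequality, however, allows $\norm{X}$ to vary. In this paper we determine when the Taylor condition can be weakened in that generality.

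For $n\geq3$, the answer depends only on the support $\Lambda$ of the radial distribution. Suppose that $\Lambda$ is compact with maximum $R>0$. We prove that the Taylor condition is necessary if and only if $R$ is a limit point of $\Lambda$ and the Blaschke sum $\sum_{r\in\Lambda}(R-r)$ diverges. Thus Tan's inequality accounts for every possible $F$ when the radii are $1-1/j$, $j\geq1$. When they are $1-1/j^2$, any finite number of Taylor coefficients of $F$ may be prescribed at will. We also give the corresponding criterion for unbounded sets of radii.

The difficulty is that $F$ is only assumed to be continuous, and a thin set of radii leaves no room to smooth it by averaging over dilations. We overcome this with a regularity theorem. For $n\geq 3$, if \eqref{eq:main} holds for random vectors supported on just two spheres, of radii $0<r<s$, then $F$ agrees on $[-rs,rs]$ with an analytic function. Moreover, this function continues analytically to $\abs{t}<\frac s4\big(s+\sqrt{s^2+8r^2}\big)$. Neither of these two bounds can be increased. The proof exploits the fact that $r^2$ is an endpoint of the range of inner products within the small sphere, and an interior point of the range of inner products between the two spheres. Positivity lets us pass estimates back and forth between these two positions, with a gain on each round.

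The paper is arranged as follows. Section 2 turns \eqref{eq:main} into a family of matrix inequalities. Section 3 contains the regularity theorem and examples showing that it is sharp, including its failure for continuous functions when $n=2$. Section 4 proves the criterion, and Section 5 records what remains open.

\section{Gegenbauer coefficients and a matrix criterion}

We first fix our terminology and collect the classical facts that we need. Throughout, $n\geq2$, $\Lambda$ is a closed subset of $[0,\infty)$, and $R=\sup\Lambda>0$. The function $F$ is real and continuous on $[-R^2,R^2]$, or on $\R$ if $R=\infty$. The Taylor condition means that \eqref{eq:taylor} holds on this whole domain. The letters $c$ and $C$ stand for positive constants that do not depend on summation indices.

\begin{definition}
We call $F$ \emph{admissible} for $\Lambda$ if \eqref{eq:main} holds for every bounded random vector $X$ in $\R^n$ with $\norm{X}\in\Lambda$ almost surely.
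\end{definition}

\begin{notation}
Let $\theta$ be distributed according to the uniform measure $\sigma$ on $S^{n-1}$. Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ and index $(n-2)/2$, normalized by $P_\ell(1)=1$. For $n=2$ this is the Chebyshev polynomial. Put $d_\ell=1/\E P_\ell(\theta_1)^2$, so that $d_\ell\asymp\ell^{n-2}$, and let
\begin{align}\label{eq:b}
b_\ell(t):=d_\ell\,\E\big[F(t\theta_1)P_\ell(\theta_1)\big]
\end{align}
be the coefficient of $P_\ell$ in the expansion of $x\mapsto F(tx)$.
\end{notation}

The following facts are standard; see \cite{DX,Schoenberg,Szego}.
\begin{enumerate}
\item[(G1)] The kernel $P_\ell(\inprod{u,v})$ is positive semidefinite on $S^{n-1}$. For unit vectors $u,v$, and any bounded measurable $F$, we have the Funk--Hecke formula
\[
\E \big[F(t\inprod{\theta,u})P_\ell(\inprod{\theta,v})\big]=d_\ell^{-1}b_\ell(t)P_\ell(\inprod{u,v}).
\]
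\item[(G2)] We have $P_\ell(\cos\phi)=\sum_{\abs{j}\leq\ell}p_{\ell j}e^{ij\phi}$, where $p_{\ell j}=p_{\ell,-j}\geq0$ and $\sum_jp_{\ell j}=1$. Hence for real $\phi$ and $u$,
\[
\abs{P_\ell(\cos(\phi+iu))}\leq P_\ell(\cosh u)\leq e^{\ell\abs{u}}.
\]
Moreover, $P_\ell(\cosh u)^{1/\ell}\to e^{\abs u}$.
\item[(G3)] On $[-1,1]$ we have $\abs{P_\ell^{(m)}}\leq P_\ell^{(m)}(1)$, and
\[
\frac{P_\ell^{(m)}(1)}{m!}=\binom{\ell}{m}\prod_{i=0}^{m-1}\frac{\ell+i+n-2}{2i+n-1}.
\]
\item[(G4)] Uniformly on compact subsets of $(-1,1)$, $P_\ell=O(\ell^{-(n-2)/2})$.
\item[(G5)] We have $x^k=\sum_\ell w_{k\ell}P_\ell(x)$, where $w_{k\ell}>0$ if $k-\ell\in\{0,2,4,\ldots\}$ and $w_{k\ell}=0$ otherwise. In particular, $\sum_\ell w_{k\ell}=1$. If $\ell$ is fixed and $k\to\infty$ with $k-\ell$ even, then $w_{k\ell}\sim d_\ell\E\abs{\theta_1}^k\asymp k^{-(n-1)/2}$.
\item[(G6)] The Gegenbauer coefficients of a function in $C^\infty[-1,1]$ decay faster than any power of $\ell$. If those of a continuous function are non-negative for $\ell\geq1$, then they are summable.
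\end{enumerate}

For a single radius, the next lemma is in \cite{BDM}. In general, it is a variant of the known extensions of Schoenberg's theorem to products of a sphere with another space \cite{GM}.

\begin{lemma}[Matrix criterion]\label{lem:matrix}
The function $F$ is admissible for $\Lambda$ if and only if the kernel $(r,s)\mapsto b_\ell(rs)$ is positive semidefinite on $\Lambda$ for every $\ell\geq1$.

Furthermore, let $\nu$ be any one radial distribution with support $\Lambda$ for which $F(\inprod{X_{rot},X'_{rot}})$ is integrable. If \eqref{eq:main} holds whenever $\norm{X}$ has distribution $\nu$ and $F(\inprod{X,X'})$ is integrable, then $F$ is admissible for $\Lambda$.
\end{lemma}

\begin{proof}
Suppose that the kernels are positive semidefinite. For $r,s\in\Lambda$ and $\ell\geq1$ we have $b_\ell(r^2)\geq0$ and $b_\ell(rs)^2\leq b_\ell(r^2)b_\ell(s^2)$, so $\sum_\ell\abs{b_\ell(rs)}<\infty$ by (G6). Thus for unit vectors $u,v$,
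\[
F(\inprod{ru,sv})-b_0(rs)=\sum_{\ell\geq1}b_\ell(rs)P_\ell(\inprod{u,v}).
\]
The left side is continuous, and the right side is a positive semidefinite kernel by the Schur product theorem. Its expectation at $(X,X')$ is therefore non-negative. This is \eqref{eq:main}, because $\E b_0(\norm X\norm{X'})$ is the energy of $X_{rot}$.

Now let $\nu$ be as in the second statement, and let $\ell\geq1$. Take a Borel function $h$ of bounded support with $\abs h\leq1$ and $h(0)=0$. Let $X$ have density $1+h(\norm x)P_\ell(x_1/\norm x)$ with respect to the rotationally invariant law with radial distribution $\nu$. Then $\norm X$ has distribution $\nu$, and by (G1), inequality \eqref{eq:main} becomes
\[
d_\ell^{-2}\iint b_\ell(rs)h(r)h(s)\,d\nu(r)d\nu(s)\geq0.
\]
Choose $h$ proportional to $\sum_ic_i1_{U_i}/\nu(U_i)$, where the $U_i$ are shrinking neighborhoods of distinct points $r_i\in\Lambda\setminus\{0\}$. We obtain $\sum_{i,j} c_ic_jb_\ell(r_ir_j)\geq0$. The radius $0$ contributes nothing, since $b_\ell(0)=0$. This proves the second statement. Applying it to finitely supported $\nu$ gives the remaining half of the first.
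\end{proof}

\section{Two spheres and analytic continuation}

Admissibility for a single radius gives only a finite amount of smoothness. Ziegel \cite{Ziegel} showed that a continuous function with non-negative Gegenbauer coefficients has $\lfloor (n-2)/2\rfloor$ continuous derivatives on $(-1,1)$, and that this is optimal on odd-dimensional spheres. The even-dimensional case is treated by Ge \cite{Ge}. A second radius gives much more.

For $0<t_0<T\leq\infty$, write
\[
\Ell(t_0,T):=\{t_0\cos(\phi+iu):\ \phi,u\in\R,\ t_0\cosh u<T\}.
\]
This is the interior of the ellipse with foci $\pm t_0$ and vertices $\pm T$, or all of $\C$ if $T=\infty$.

\begin{theorem}[Two spheres]\label{thm:two}
Let $0<r<s$, and let $F$ be admissible for $\{r,s\}$. Assume that $n\geq3$, or that $n=2$ and $F$ is H\"older continuous on $[-s^2,s^2]$. Then $F$ agrees on $[-rs,rs]$ with a function holomorphic on $\Ell(r^2,T_*)$, where
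\[
T_*:=\frac s4\Big(s+\sqrt{s^2+8r^2}\Big)\in(rs,s^2).
\]
\end{theorem}

We prepare for the proof with three lemmas. The first adapts the familiar fact that smoothness of a characteristic function at the origin implies the existence of moments.

\begin{lemma}[Smoothness at the endpoint]\label{lem:end}
Let $f=\sum_\ell\alpha_\ell P_\ell$ be continuous on $[-1,1]$, with $\alpha_\ell\geq0$ for $\ell\geq1$. Suppose that $f(x)=Q(x)+O((1-x)^q)$ as $x\uparrow1$, where $Q$ is a polynomial and $q>0$. Then $\sum_{\ell\geq1}\ell^p\alpha_\ell<\infty$ for $0<p<2q$.
\end{lemma}

\begin{proof}
Fix an integer $m>q$, and take the central difference of $f(\cos\phi)$ at $\phi=0$ of order $2m$ and step $h$. The smooth part $Q(\cos\phi)$ contributes $O(h^{2m})$, and the remainder contributes $O(h^{2q})$. By (G2), this means that
\[
\sum_{\ell\geq1}\alpha_\ell\sum_jp_{\ell j}\big(2\sin(jh/2)\big)^{2m}=O(h^{2q}).
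\]
Integrating against $h^{-1-p}\,dh$ over $(0,1)$ gives $\sum_{\ell\geq 1}\alpha_\ell\sum_jp_{\ell j}\abs j^p<\infty$. On the other hand, $\sum_jp_{\ell j}j^2=P_\ell'(1)\geq\ell^2/n$. Since $\abs j\leq\ell$, the indices with $j^2\geq\ell^2/(2n)$ carry total weight at least $1/(2n)$. Hence $\sum_jp_{\ell j}\abs j^p\geq c\ell^p$.
\end{proof}

\begin{lemma}[Interior and endpoint derivatives]\label{lem:der}
For each $x\in(-1,1)$ there is a constant $C=C(n,x)$ such that
\[
\bigg(\frac{P_\ell^{(m)}(x)}{m!}\bigg)^2\leq C^m\,\frac{P_\ell^{(m)}(1)}{m!}\qquad\text{for all }1\leq m\leq\ell.
\]
\end{lemma}

\begin{proof}
Put $\delta=(1-\abs x)/2$. On the disc $\abs{z-x}\leq\delta$, the function $\arccos$ is Lipschitz with some constant $L$, and it is real at $x$. By (G2), $\abs{P_\ell(z)}\leq e^{L\ell\abs{z-x}}$ on this disc. Cauchy's estimate on the circle of radius $\delta m/\ell$ gives
\[
\frac{\abs{P_\ell^{(m)}(x)}}{m!}\leq\Big(\frac{e^{L\delta}\ell}{\delta m}\Big)^m.
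\]
By (G3), $P_\ell^{(m)}(1)/m!\geq(\ell/m)^m(\ell/(nm))^m$, and the claim follows.
\end{proof}

We shall repeatedly use Pringsheim's theorem in the following form. If $g$ is real analytic at every point of $[t_0,T)$, and its non-constant Taylor coefficients at $t_0$ are non-negative, then its Taylor series at $t_0$ has radius of convergence at least $T-t_0$.

\begin{lemma}[Continuation to an ellipse]\label{lem:ell}
Let $0<t_0<T\leq\infty$, and let $g$ be real analytic on $(-T,T)$. Suppose that $g(t_0x)=\sum_\ell\alpha_\ell P_\ell(x)$ on $[-1,1]$, with $\alpha_\ell\geq0$ for $\ell\geq1$. Then $\sum_\ell\alpha_\ell P_\ell(z/t_0)$ converges locally uniformly on $\Ell(t_0,T)$ to an extension of $g$ whose modulus is at most $3\sup\abs g$.
\end{lemma}

\begin{proof}
By (G3) and (G6), we may differentiate the expansion term by term at $x=1$. This shows that $A_m:=g^{(m)}(t_0)/m!\geq0$ for $m\geq1$. By Tonelli's theorem, it also gives
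\begin{align}\label{eq:tonelli}
\sum_{m\geq1}A_m(t-t_0)^m=\sum_{\ell\geq1}\alpha_\ell\big(P_\ell(t/t_0)-1\big),\qquad t\geq t_0.
\end{align}
Up to this point, smoothness of $g$ on $[-t_0,t_0]$ would have sufficed in place of analyticity. By Pringsheim's theorem, the left side is finite for $t_0<t<T$. For such $t$, (G2) shows that our series converges uniformly on $\Ell(t_0,t)$. Its sum agrees with $g$ on $(-T,T)$ by the identity theorem. On $\Ell(t_0,t)$, its modulus is at most
\[
\abs{\alpha_0}+\sum_{\ell\geq1}\alpha_\ell P_\ell(t/t_0)=\abs{\alpha_0}+g(t)-\alpha_0\leq3\sup\abs g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Write $\alpha_\ell=b_\ell(r^2)$, $\beta_\ell=b_\ell(rs)$ and $\gamma_\ell=b_\ell(s^2)$. By Lemma \ref{lem:matrix}, admissibility is equivalent to
\begin{align}\label{eq:2by2}
\alpha_\ell\geq0,\qquad\gamma_\ell\geq0,\qquad\beta_\ell^2\leq\alpha_\ell\gamma_\ell\qquad(\ell\geq1).
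\end{align}
All three sequences are absolutely summable by (G6), and for $\abs x\leq1$ we have
\begin{align}\label{eq:twoexp}
F(r^2x)=\sum_\ell\alpha_\ell P_\ell(x),\qquad F(rsx)=\sum_\ell\beta_\ell P_\ell(x).
\end{align}
The point $t=r^2$ corresponds to $x=1$ in the first expansion, and to $x=r/s$ in the second.

Let us first prove smoothness. There is some $\eta>0$ such that
\[
\sum_{\ell>N}\gamma_\ell P_\ell(x)^2=O(N^{-2\eta})
\]
uniformly on compact subsets of $(-1,1)$. For $n\geq3$, this holds with $\eta=1/2$ by (G4). For $n=2$, it follows from Lemma \ref{lem:end}, applied to the H\"older function $F(s^2x)$ with constant $Q$.

Suppose that $\sum_{\ell\geq1}\ell^p\alpha_\ell<\infty$ for some $p\geq0$, as is the case for $p=0$. By \eqref{eq:2by2} and Cauchy--Schwarz,
\[
\Big\lvert F(rsx)-\sum_{\ell\leq N}\beta_\ell P_\ell(x)\Big\rvert\leq\Big(\sum_{\ell>N}\alpha_\ell\Big)^{1/2}\Big(\sum_{\ell>N}\gamma_\ell P_\ell(x)^2\Big)^{1/2}=O(N^{-p/2-\eta})
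\]
uniformly on a closed interval around $r/s$. We now use Bernstein's inverse theorem \cite[Chapter VI]{Timan}: a function that can be approximated uniformly on an interval to within $O(N^{-a})$ by polynomials of degree $N$ is locally of H\"older class $C^q$ in the interior, for every non-integer $q\in(0,a)$. Choose such a $q$ with $(p+\eta)/2<q<p/2+\eta$. Then $F$ is $C^q$ near $r^2$. By Taylor's theorem, Lemma \ref{lem:end} applies to $F(r^2x)$, and yields $\sum_{\ell\geq 1}\ell^{p+\eta}\alpha_\ell<\infty$. By induction, $\alpha_\ell$ decays faster than any power of $\ell$, and by \eqref{eq:2by2}, so does $\beta_\ell$. Thus $F$ is smooth on $[-rs,rs]$, and both series in \eqref{eq:twoexp} may be differentiated term by term.

Next, we bound $A_m:=F^{(m)}(r^2)/m!$ for $m\geq1$. The two expansions give
\[
r^{2m}A_m=\sum_{\ell\geq m}\alpha_\ell\frac{P_\ell^{(m)}(1)}{m!},\qquad
(rs)^mA_m=\sum_{\ell\geq m}\beta_\ell\frac{P_\ell^{(m)}(r/s)}{m!}.
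\]
Put $\Gamma=\sum_{\ell\geq1}\gamma_\ell$. Apply Cauchy--Schwarz to the second formula, and then use Lemma \ref{lem:der} and the first formula. We get
\[
(rs)^{2m}A_m^2\leq\Gamma\sum_{\ell\geq m}\alpha_\ell\bigg(\frac{P_\ell^{(m)}(r/s)}{m!}\bigg)^2\leq\Gamma C^mr^{2m}A_m.
\]
Since $A_m$ is already known to be finite, it follows that $0\leq A_m\leq\Gamma(C/s^2)^m$. By \eqref{eq:tonelli}, the series $\sum_\ell\alpha_\ell P_\ell(\cosh u)$ converges for some $u>0$. In view of (G2), we therefore have
\[
\limsup_{\ell\to\infty}\alpha_\ell^{1/\ell}=e^{-\tau}\qquad\text{for some }\tau\in(0,\infty].
\]

It remains to find the ellipse. By \eqref{eq:2by2}, $\limsup\abs{\beta_\ell}^{1/\ell}\leq e^{-\tau/2}$. Hence $g(z)=\sum_\ell\beta_\ell P_\ell(z/(rs))$ is holomorphic on $\Ell(rs,T)$, where $T=rs\cosh(\tau/2)$, and it agrees with $F$ on $[-rs,rs]$. By Lemma \ref{lem:ell}, the series $\sum_\ell\alpha_\ell P_\ell(z/r^2)$ converges on $\Ell(r^2,T)$ and agrees with $g$ on $(-T,T)$. If $\tau=\infty$, we are done. Otherwise, this series diverges at every real $z>r^2\cosh\tau$, so that
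\[
T\leq r^2\cosh\tau=\frac{2T^2}{s^2}-r^2.
\]
As $T_*$ is the positive root of $2T^2-s^2T-r^2s^2$, we conclude that $T\geq T_*$.
\end{proof}

\begin{remark}
For $n\geq3$, the conclusion also holds if $F(\inprod{x,y})$ is a positive semidefinite kernel on the sphere of radius $r$ together with the \emph{single point} $se_1$. Indeed, test the kernel against a unit mass at $se_1$ minus the density $\sum_{\ell=1}^Nc_\ell d_\ell P_\ell(x_1/r)$ on the sphere. This gives $F(s^2)-2\sum c_\ell\beta_\ell+\sum c_\ell^2\alpha_\ell\geq0$ for all real $c_\ell$. Hence \eqref{eq:2by2} holds with the summable sequence $\beta_\ell^2/\alpha_\ell$ (where $0/0=0$) in place of $\gamma_\ell$, and the proof used nothing more.
\end{remark}

To see that Theorem \ref{thm:two} is sharp, we need functions that affect only the outer sphere. We build them from the self-convolutions of spherical caps, which are discussed in \cite{Ziegel}.

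\begin{lemma}[Bump functions]\label{lem:bump}
For $0<\rho<1$, there are continuous functions $G_1,G_2$ that vanish on $[-1,\rho]$, are positive on $(\rho,1]$, and whose Gegenbauer coefficients of degree $\ell\geq1$ are at least $c/\ell^2$ and $c/(\ell\log^2(\ell+1))$ respectively. If $n=2$, then $G_1$ is H\"older continuous.
\end{lemma}

\begin{proof}
Let $\delta_0=\frac12\arccos\rho<1$. For $0<\delta\leq\delta_0$, let $K_u$ be the cap of angular radius $\delta$ around $u$, and define
\[
\kappa_\delta(\inprod{u,v})=\sigma(K_u\cap K_v)/\sigma(K_u).
\]
This function is continuous, takes values in $[0,1]$, and is positive exactly on $(\cos2\delta,1]$. By (G1), its $\ell$-th coefficient is $d_\ell\sigma(K_u)m_\ell^2$, where $m_\ell$ is the average of $P_\ell(\inprod{\cdot,u})$ over $K_u$. For $\delta_0/(2\ell)\leq\delta\leq\delta_0/\ell$, (G2) gives $m_\ell\geq\cos1$, so the coefficient is at least $c/\ell$. We may thus take
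\[
G_1=\int_0^{\delta_0}\kappa_\delta\,d\delta,\qquad G_2=\int_0^{\delta_0}\kappa_\delta\,\frac{d\delta}{\delta\log^2(1/\delta)}.
\]
If $n=2$, then $\kappa_\delta(\cos\phi)=(1-\phi/(2\delta))_+$ on $[0,\pi]$. Its increments are at most $(\abs{\phi-\phi'}/\delta)^{1/2}$, which is integrable in $\delta$. Since $\arccos$ is H\"older continuous, so is $G_1$.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\geq2$ and $0<r<s=1$. Each of the following properties is possessed by some continuous function that is admissible for $\{r,1\}$.
\begin{enumerate}
\item[a)] It vanishes on $[-1,r]$ and is positive on $(r,1]$.
\item[b)] It equals $1/(T-t)$ on $[-r,r]$, where $T>T_*$ is given.
\item[c)] For $n=2$: it is not H\"older continuous in any neighborhood of $r^2$.
\end{enumerate}
When $n=2$, the functions in a) and b) may be taken to be H\"older continuous.
\end{theorem}

\begin{proof}
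Take $\rho=r$ in Lemma \ref{lem:bump}. Adding a positive multiple of $G_1$ or $G_2$ to a function increases $\gamma_\ell$, and leaves $\alpha_\ell$ and $\beta_\ell$ unchanged. In particular, $G_1$ satisfies \eqref{eq:2by2}, which proves a).

For b), let $F_0\in C^\infty[-1,1]$ agree with $1/(T-t)$ on $[-r,r]$. By Rodrigues' formula, the coefficients of $1/(\cosh u-x)$ are positive for $u>0$, and their $\ell$-th roots tend to
\[
\max_{\abs x\leq1}\frac{1-x^2}{2(\cosh u-x)}=e^{-u}.
\]
For $F_0$, we thus have $\alpha_\ell>0$, $\alpha_\ell^{1/\ell}\to e^{-u}$ and $\beta_\ell^{1/\ell}\to e^{-v}$, where $\cosh u=T/r^2$ and $\cosh v=T/r$. The assumption $T>T_*$ says that $\cosh2v>\cosh u$, so $\beta_\ell^2/\alpha_\ell$ decays exponentially. Also $\gamma_\ell=O(\ell^{-2})$ by (G6). Hence $F_0+MG_1$ satisfies \eqref{eq:2by2} for large $M$.

For c), let $\chi$ be a smooth function with $\chi(u)=e^u$ for $u\leq0$ and $\chi(u)=0$ for $u\geq1$. Set
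\[
f_j(t)=\chi\big(4^j(t/r^2-1)\big),\qquad F_0=\sum_{j\geq1}j^{-2}f_j.
\]
For $a\in\{r,1\}$, the function $a\cos\phi-r^2$ has only simple zeros. Therefore $f_j(a\cos\phi)$ has $L^1$ norm $O(4^{-j})$ on the circle, and its second derivative has $L^1$ norm $O(4^j)$. It follows that the coefficients of $F_0$ obey
\[
\abs{\beta_\ell}+\abs{\gamma_\ell}\leq C\sum_{j\geq1}j^{-2}\min(4^{-j},4^j\ell^{-2})\leq\frac{C}{\ell\log^2(\ell+1)}.
\]
For $\abs x\leq1$, we have $f_j(r^2x)=e^{4^j(x-1)}$, whose coefficients are positive by (G5). Since $\cos\ell\phi\geq1-\ell^2\phi^2/2$, the $\ell$-th coefficient is at least $c2^{-j}-C\ell^28^{-j}$. Keeping only the term with $K\ell\leq2^j<2K\ell$, for a large constant $K$, we find that $\alpha_\ell\geq c/(\ell\log^2(\ell+1))$. Hence $F_0+MG_2$ satisfies \eqref{eq:2by2} for large $M$. As $\sum\ell^p\alpha_\ell=\infty$ for all $p>0$, Lemma \ref{lem:end} rules out H\"older continuity near $r^2$.
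\end{proof}

\section{Applications to the Taylor condition}

There is a long line of theorems deducing non-negativity of Taylor coefficients from positive definiteness. Schoenberg \cite{Schoenberg} did so for kernels $F(\inprod{x,y})$ on spheres of all dimensions at once. In a fixed dimension, the analytic case was considered by Smola, \'Ov\'ari and Williamson \cite{SOW}, and Lu and Sun \cite{LS} characterized the kernels that are positive semidefinite on all of $\R^n$, $n\geq2$. Rudin \cite{Rudin} showed that it suffices to apply $F$ entrywise to Toeplitz matrices of rank at most three, and Belton, Guillot, Khare and Putinar \cite{BGKP} proved the same for Hankel matrices. These results in bounded rank use vectors of a continuum of lengths. With Theorem \ref{thm:two}, we can handle an arbitrary closed set of lengths. A sum over $\Lambda$ means the supremum of its finite partial sums.

\begin{theorem}[Blaschke criterion]\label{thm:crit}
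Let $n\geq3$. Every continuous function admissible for $\Lambda$ satisfies the Taylor condition if and only if one of the following holds:
\begin{enumerate}
\item[a)] $R<\infty$, $R$ is a limit point of $\Lambda$, and $\sum_{r\in\Lambda}(R-r)=\infty$.
\item[b)] $R=\infty$, and $\Lambda$ has a finite limit point.
\end{enumerate}
For $n=2$, the same equivalence holds within the class of functions that are H\"older continuous on each compact subinterval of their domain.
\end{theorem}

The Blaschke sum enters through the following lemma.

\begin{lemma}[Propagation of positivity]\label{lem:hardy}
Let $\psi$ be a conformal map of the unit disc onto a domain $U$ containing $0$. Let $b$ be holomorphic and bounded on an open set containing all products $z\overline{z'}$ with $z,z'\in U$. Suppose that $b(rs)$ is a positive semidefinite kernel on a set $\Lambda'\subset U\cap\R$ for which
\[
\sum_{r\in\Lambda'}\big(1-\abs{\psi^{-1}(r)}\big)=\infty.
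\]
Then the Taylor coefficients of $b$ at $0$ are non-negative.
\end{lemma}

\begin{proof}
Expand $b\big(\psi(\zeta)\overline{\psi(\omega)}\big)=\sum_{p,q\geq0}c_{pq}\zeta^p\bar\omega^q$. This function is bounded on the bidisc, so $\sum\abs{c_{pq}}^2<\infty$. The form $v\mapsto\sum c_{pq}v_p\bar v_q$ is therefore continuous on square-summable sequences. By hypothesis, it is non-negative on the span of the sequences $(\zeta^p)_{p\geq0}$ with $\zeta\in\psi^{-1}(\Lambda')$. This span is dense, because the zeros of a non-zero function in the Hardy space $H^2$ satisfy the Blaschke condition \cite[Chapter 2]{Duren}. The form is thus non-negative everywhere, and $b(z\overline{z'})$ is positive semidefinite on all of $U$. Restricting to a small circle $\abs z=\epsilon$, we see that $b(\epsilon^2e^{i\phi})$ has non-negative Fourier coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
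When $R$ is finite, we rescale so that $R=1$.

Assume a), and let $F$ be admissible. Applying Theorem \ref{thm:two} to $\{r,1\}$ and letting $r\uparrow1$ in $\Lambda$, we see that $F$ is real analytic on $(-1,1)$. Let $a_k$ be its Taylor coefficients at $0$. Fix $r_0\in\Lambda\cap(0,1)$. By Lemma \ref{lem:ell}, $F$ has a bounded holomorphic extension to $\Ell(r_0^2,1)$. For some $\kappa>0$, this ellipse equals
\[
U_\kappa:=\{z:\abs z^2+\kappa(\Im z)^2<1\}.
\]
Since it is convex and symmetric, formula \eqref{eq:b} extends each $b_\ell$ to a bounded holomorphic function on $U_\kappa$. By (G5), its Taylor coefficients are $a_kw_{k\ell}$.

Let $z,z'\in U_{4\kappa}$, and put $y=\max(\abs{\Im z},\abs{\Im z'})$. Then $\abs{z\overline{z'}}^2<1-4\kappa y^2$ and $\abs{\Im (z\overline{z'})}\leq2y$, so $z\overline{z'}\in U_\kappa$. Let $\psi$ map the unit disc conformally onto $U_{4\kappa}$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, it maps $[0,1)$ increasingly onto itself. By Schwarz reflection, it is holomorphic across the unit circle. Hence $1-r\leq C(1-\psi^{-1}(r))$ for $0\leq r<1$. Lemma \ref{lem:hardy} now applies with $\Lambda'=\Lambda\setminus\{1\}$, and gives $a_kw_{k\ell}\geq0$ for all $\ell\geq1$. Taking $\ell=k$, we get $a_k\geq0$ for $k\geq1$. By Pringsheim's theorem, the Taylor series converges to $F$ on $(-1,1)$. Letting $t\uparrow1$ shows that $\sum a_k<\infty$, so \eqref{eq:taylor} also holds at the endpoints.

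Under b), Theorem \ref{thm:two} shows that $F$ is real analytic on $\R$, and Lemma \ref{lem:ell} shows that it is entire. We conclude in the same way, taking $U$ to be a disc around $0$ that contains a limit point of $\Lambda$.

Conversely, suppose that $R=1$ is isolated in $\Lambda$. Choose $\rho\in(0,1)$ with $\Lambda\setminus\{1\}\subset[0,\rho]$. For the function $G_1$ of Lemma \ref{lem:bump}, we have $b_\ell(1)>0$, and $b_\ell(rs)=0$ for all other pairs $r,s\in\Lambda$. So $G_1$ is admissible, but it is not a power series. The remaining cases are covered by the next theorem.
\end{proof}

\begin{theorem}[Prescribing Taylor coefficients]\label{thm:free}
Let $n\geq2$. Suppose that $R<\infty$ and $\sum_{r\in\Lambda}(R-r)<\infty$, or that $R=\infty$ and $\Lambda$ has no finite limit point. Then for any $D\geq1$ and any real $a_0,\ldots,a_D$, there are $a_k\geq0$, $k>D$, such that $\sum_{k\geq0}a_kt^k$ is continuously differentiable and admissible for $\Lambda$.
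\end{theorem}

\begin{proof}
Again let $R=1$ if $R$ is finite. We first construct a real power series
\[
h(z)=1-\sum_jh_jz^j,
\]
with $j$ running over the positive multiples of $2D$, that vanishes on $\Lambda\setminus\{0\}$. We require it to be entire if $R=\infty$, and to satisfy $\sum_j j^{n+1}\abs{h_j}<\infty$ if $R=1$. We take $h(z)=W(z^{2D})$. For $R=\infty$, let $W$ be a Weierstrass product with $W(0)=1$ and zeros $r^{2D}$, $r\in\Lambda\setminus\{0\}$.

For $R=1$, we use the classical device of damping a Blaschke product at the point where its zeros accumulate. Let
\[
B(z)=\prod_a\frac{a-z}{1-az},\qquad W(z)=(1-z)^M\frac{B(z)}{B(0)},
\]
where $a$ runs over the numbers $r^{2D}$ with $r\in\Lambda\cap(0,1)$. Since $\sum_a(1-a)<\infty$, $B$ is holomorphic off $[1,\infty)$. Let $\abs\zeta=1$, $\zeta\neq1$, and $\abs{z-\zeta}\leq\abs{1-\zeta}^2/8$. From $\abs{1-a\zeta}\geq\abs{1-\zeta}/2$ we get $\abs{1-az}\geq\abs{1-\zeta}/4$. Also $\abs z^2-1\leq3\abs{1-\zeta}^2/8$. Hence
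\[
\Big\lvert\frac{a-z}{1-az}\Big\rvert^2=1+\frac{(1-a^2)(\abs z^2-1)}{\abs{1-az}^2}\leq1+6(1-a^2).
\]
Thus $B$ is uniformly bounded on these discs, and Cauchy's estimate gives $\abs{B^{(m)}(\zeta)}\leq C_m\abs{1-\zeta}^{-2m}$. For a large integer $M$, the bounded function $W$ therefore has boundary values of class $C^{n+3}$ and vanishes at $1$. Its Taylor coefficients are $O(j^{-n-3})$, as required.

Now take finitely many $r_i\in\Lambda$ and $c_i\in\R$, and put $u_k=\sum_ic_ir_i^k$. For an absolutely convergent power series $F=\sum a_kt^k$, (G5) gives
\begin{align}\label{eq:form}
\sum_{i,i'}c_ic_{i'}b_\ell(r_ir_{i'})=\sum_{k\geq1}a_kw_{k\ell}u_k^2\qquad(\ell\geq1).
\end{align}
For $k\geq1$, the function $r^kh(r)$ vanishes on $\Lambda$, so $u_k=\sum_jh_ju_{k+j}$. With $H=\sum_j\abs{h_j}$, Cauchy--Schwarz yields
\begin{align}\label{eq:dom}
u_k^2\leq H\sum_j\abs{h_j}u_{k+j}^2.
\end{align}
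Let $\Pi_k(t)=\sum_jj^n\abs{h_j}t^{k+j}$, which is continuously differentiable. Since the indices $j$ are even, (G5) provides $c>0$ such that $j^nw_{k+j,\ell}\geq c\,w_{k\ell}$ for all $j$, all $\ell\geq1$ and $1\leq k\leq D$. By \eqref{eq:form}, \eqref{eq:dom} and Lemma \ref{lem:matrix}, both functions $(H/c)\Pi_k(t)\pm t^k$ are admissible. Hence so is
\[
\sum_{k=0}^Da_kt^k+\frac Hc\sum_{k=1}^D\abs{a_k}\Pi_k(t).\qedhere
\]
\end{proof}

\begin{example}
Let $n\geq3$ and $p>0$. For $\Lambda=\{1-j^{-p}:j\geq1\}\cup\{1\}$, the Taylor condition is necessary if and only if $p\leq1$. It is also necessary whenever $\Lambda$ is the support of a radial distribution without atoms, since such a set is perfect. In particular, there is no non-constant bounded continuous $F$ for which the standard gaussian minimizes the energy among random vectors with its radial distribution.
\end{example}

Theorem \ref{thm:crit} identifies two obstructions, a convergent Blaschke sum and an isolated outer sphere. When only the second is present, we can still list all admissible functions.

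\begin{theorem}[An isolated outer sphere]\label{thm:iso}
Let $n\geq3$, let $\Lambda$ be infinite with isolated maximum $1$, and let $\rho=\max(\Lambda\setminus\{1\})$. Then $F$ is admissible for $\Lambda$ if and only if $F=F_0+G$, where $F_0$ satisfies the Taylor condition on $[-1,1]$, and $G$ vanishes on $[-\rho,\rho]$ and is admissible for $\{1\}$.
\end{theorem}

\begin{proof}
Such sums are admissible by Lemma \ref{lem:matrix} and \eqref{eq:form}. Conversely, let $F$ be admissible. By Theorem \ref{thm:two} for $\{\rho,1\}$, it agrees on $[-\rho,\rho]$ with a function $f$ holomorphic on $\Ell(\rho^2,T_*)$. Apply Lemma \ref{lem:hardy} to the functions \eqref{eq:b} formed from $f$, with $U$ a thin convex neighborhood of $[-\rho,\rho]$ and $\Lambda'=\Lambda\setminus\{1\}$. We find that the Taylor series $F_0=\sum a_kt^k$ of $f$ has $a_k\geq0$ for $k\geq1$. By Pringsheim's theorem, it converges to $f$ on $(-T_*,T_*)$.

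Fix $\ell\geq1$, and test the kernel $b_\ell(rs)$ of $F$ with weight $1$ at the radius $1$ and weights $-c_i$ at radii $r_i\in\Lambda'$. With $u_k=\sum_ic_ir_i^k$, this gives
\begin{align}\label{eq:schur}
b_\ell(1)-2\sum_{k\geq1}a_kw_{k\ell}u_k+\sum_{k\geq1}a_kw_{k\ell}u_k^2\geq0.
\end{align}
Choose $\rho_1\in(\rho,T_*)$, and consider the Hilbert space of sequences with squared norm $\sum_{k\geq1}u_k^2\rho_1^{-2k}$. The left side of \eqref{eq:schur} is continuous on this space, since $\sum a_k\rho_1^k<\infty$ and $\rho_1<1$. Our sequences are dense in it, because a vector orthogonal to them defines a holomorphic function on $\abs z<\rho_1$ that vanishes on the infinite compact set $\Lambda'$. We may therefore take $u_k=1$ for $k\leq K$ and $u_k=0$ otherwise. Letting $K\to\infty$, we obtain
\[
b_\ell(1)\geq\sum_{k\geq1}a_kw_{k\ell}\qquad(\ell\geq1).
\]
For $k\geq1$, we have $\sum_{\ell\geq1}w_{k\ell}=1-\E\theta_1^k\geq1/2$. Summing over $\ell$ and using (G6), we see that $\sum a_k<\infty$. Thus $F_0$ converges on $[-1,1]$, and the last display says that $G=F-F_0$ is admissible for $\{1\}$.
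\end{proof}

\section{Discussion}

Tan \cite[Section 5]{Tan} suggested looking further into the relationship between his tensor method and spherical harmonics. For inequality \eqref{eq:main} in dimension $n\geq3$, Theorem \ref{thm:crit} says exactly when the two approaches produce the same class of continuous functions. It is perhaps surprising that the criterion does not involve $n$, although the Gegenbauer polynomials do.

We have not settled the case of merely continuous functions in the plane. Conditions a) and b) of Theorem \ref{thm:crit} remain the only cases in which the Taylor condition can be necessary there. However, Theorem \ref{thm:sharp} c) shows that two circles do not force analyticity, and we do not know whether a) and b) suffice without the H\"older assumption.

\end{document}
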